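\documentclass[final,3p,times]{elsarticle}

\usepackage{amsfonts,amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Nor}{\mathcal{N}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newdefinition{rmk}{Remark}
\newproof{pf}{Proof}

\begin{document}

\begin{frontmatter}

\title{Detection limits for the gamma component of a perturbed gamma degradation process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study when $N$ observations can tell a given gamma process perturbed by a Brownian motion from all Wiener processes with drift. Let $\eta$ be the ratio of the gamma variance to the Brownian variance. For $\eta$ below a universal constant and for any deterministic sampling scheme, we bound the optimal testing error from both sides in terms of one explicit quantity. Under the sampling assumptions for which Bordes, Paroissin and Salami proved asymptotic normality at rate $N^{-1/2}$, the minimax rate for either variance is $N^{-1/4}$ when the mean slope and the Brownian variance range over a compact interval and the jumps may be arbitrarily small. Their moment estimators attain this rate. We then find the detection threshold in each of their five sampling schemes. Finally, if $\eta\to0$ and $N\eta/\log(1/\eta)\to x$, the least error over all schemes, sequential ones included, tends to $e^{-c_*x}$, where $c_*\approx0.114$ is explicit.
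\end{abstract}

\end{frontmatter}

\section{Introduction and model}

The Wiener process and the gamma process are the two standard models of degradation. Bordes, Paroissin and Salami \cite{BPS} joined them in the model
$$\forall t\geq0,\quad D_t=Y_t+\tau B_t,$$
where $Y$ is a gamma process, $Y_t$ has shape $\alpha t$ and mean $\alpha t/\xi$, and $B$ is an independent standard Brownian motion. They estimated $\theta=(\xi,\alpha,\tau^2)$ from $N$ irregularly spaced increments by the method of moments. Under conditions on the gaps between inspections, they proved asymptotic normality at rate $N^{-1/2}$ for each fixed $\theta$. They also proposed to use a confidence interval for $\alpha/\xi^2$ to decide whether a Wiener process is enough to describe the data. We assume $\tau>0$ and set
$$b=\frac{\alpha}{\xi},\qquad v=\frac{\alpha}{\xi^2},\qquad \eta=\frac{v}{\tau^2},\qquad L=\log\frac1\eta .$$
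The Wiener model is the limit $\eta\to0$ with $b$ and $\tau$ fixed. It lies outside the parameter space, so a limit theorem at fixed $\theta$ does not say how well this decision can be made.

The closest earlier work on that question is by Carpentier, Duval and Mariucci \cite{CDM}, following Rei{\ss} \cite{Reiss}. For a general L\'evy process with bounded jumps observed at equal gaps, they bound the total variation distance to a Gaussian sample from both sides, using the third and fourth cumulants and the probability of a large jump. Their upper bound is informative only when jumps exceeding about $(\log N)^{-1/2}$ standard deviations of an increment are rare. Large rare jumps also lead to the sparse mixtures of Ingster \cite{Ing} and Donoho and Jin \cite{DJ}. For identically distributed mixtures and a simple null hypothesis, Cai and Wu \cite{CW} found the Hellinger distance on the logarithmic scale. The rate $N^{-1/4}$ is familiar in models with singular information \cite{Rot}, and Ritter and Simar \cite{RS} reported that the two variances of a normal--gamma convolution are hard to separate in practice.

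In this paper we determine how far the decision can be improved, first by changing the test and then by changing the inspection times. The error of a test is the sum of its two error probabilities, for all Wiener processes against a given $\theta$.

For $\eta$ below a universal constant and any deterministic scheme, Theorem \ref{main} bounds the least error from both sides through an explicit sum $S+J+V$. The term $S$ comes from skewness, and for equal gaps it corresponds to the third cumulant term of \cite{CDM}. The term $J$ accounts for large jumps of every size, with no loss of logarithmic factors. The term $V$ vanishes for equal gaps. Because of it, inspections that are useless on their own can improve the detection threshold from $N^{-1/4}$ to $N^{-1/2}$. Theorem \ref{best} then gives the exact limit, as $\eta\to0$, of the least error over all schemes. In particular no scheme, even a sequential one, can detect $\eta=o(N^{-1}\log N)$. The test of Theorem \ref{main} and the scheme of Theorem \ref{best} depend on $\theta$; their role is to show that the lower bounds are sharp.

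Section \ref{gen} treats an arbitrary deterministic scheme and draws the consequences for the moment estimators. Section \ref{part} treats the five schemes listed in \cite{BPS}. Section \ref{opt} optimizes over schemes.

\section{General case}\label{gen}

Independent items are inspected at deterministic times. We pool their increments and denote them by $\Delta D_1,\dots,\Delta D_N$, with gaps $\Delta t_1,\dots,\Delta t_N>0$. Throughout, $\eta\leq\eta_0$, where $\eta_0$ is a small universal constant that is decreased finitely many times in the proofs. Unless stated otherwise, $c$ and $C$ are positive universal constants that may change from line to line, and $x\asymp y$ means $cy\leq x\leq Cy$.

\subsection{Testing problem}

Let $\E_{\mu,\sigma}$ refer to the Wiener process $\mu t+\sigma B_t$. The least error is
$$R(\theta)=\inf_\psi\Big\{\sup_{\mu\in\R,\,\sigma>0}\E_{\mu,\sigma}[\psi]+\E_\theta[1-\psi]\Big\},$$
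where $\psi$ ranges over all tests based on the increments. Our lower bounds use only $\mu=b$, so the results are unchanged if the drift must be positive. We set
$$\lambda_k=\xi\tau\sqrt{\Delta t_k}=\frac{b\sqrt{\Delta t_k}}{\tau\eta},\qquad X_k=\frac{\Delta D_k-b\,\Delta t_k}{\tau\sqrt{\Delta t_k}} .$$
Under the null hypothesis, $X_k\sim\Nor(m\lambda_k,s)$ with $m=(\mu-b)/(\xi\tau^2)$ and $s=\sigma^2/\tau^2$. Under $\theta$, $X_k\sim P_{\lambda_k}$, where $P_\lambda$ is the law of $X=Z+W$. Here $Z$ is standard normal, with density $\phi$, and $W$ is the centred sum of the points (the jumps) of an independent Poisson process on $(0,\infty)$ with intensity
\begin{equation}\label{nu}
\nu_\lambda(dy)=a\,e^{-\lambda y}\frac{dy}{y},\quad\mbox{where } a=\eta\lambda^2,\quad\mbox{so that}\quad\int y^q\,\nu_\lambda(dy)=(q-1)!\,\eta\lambda^{2-q}\quad(q\geq1).
\end{equation}

Let $E_1(t)=\int_t^\infty e^{-y}y^{-1}dy$. For $\lambda\leq\sqrt L$ we have $a\leq\eta L<e^{-1/2}$, so there is a unique $u=u(\lambda)>1$ with $ue^{-u^2/2}=a$. We define
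$$j(\lambda)=a\,e^{-\lambda^2/2}E_1(\lambda u)\quad\mbox{if }\lambda\leq\sqrt L,\qquad j(\lambda)=0\quad\mbox{otherwise}.$$
Let $\mathcal K_+=\{k:\lambda_k>1\}$ and $\mathcal K_-=\{k:\lambda_k\leq1\}$, with cardinalities $N_+$ and $N_-$. The quantity that governs the problem is $I=S+J+V$, where
$$S=\eta^2\sum_{k\in\mathcal K_+}\lambda_k^{-2},\qquad J=\sum_{k=1}^Nj(\lambda_k),\qquad V=\eta^2\min(N_+,N_-).$$
We also write $g(\lambda)=j(\lambda)+\eta^2\lambda^{-2}1_{\{\lambda>1\}}$ and $s(\lambda)=1+\eta1_{\{\lambda>1\}}$. Thus $S+J=\sum_kg(\lambda_k)$.

\subsection{Bounds on the error}

We use the Hellinger distance $h(P,Q)=\|\sqrt p-\sqrt q\|_2$ and the following standard facts (see \cite[Chapter 2]{Tsy}). It dominates the total variation distance, and it does not increase when both laws are convolved with a third. The affinity $\int\sqrt{pq}=1-h^2/2$ is multiplicative over products, and $\frac12(\int\sqrt{pq})^2\leq\int\min(p,q)\leq\int\sqrt{pq}$. Hence product laws whose factors are at distances $h_k\leq1$ satisfy
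\begin{equation}\label{hell}
\max\Big(1-\sqrt{H},\ \tfrac12e^{-2H}\Big)\leq\int\min(p,q)\leq e^{-H/2},\qquad H=\sum_kh_k^2 .
\end{equation}
For $s,s'\geq1/2$ we have $h(\Nor(m,s),\Nor(m',s'))\leq C(|m-m'|+|s-s'|)$. We also use the elementary inequalities
\begin{equation}\label{E1}
\frac{e^{-t}}{1+t}\leq E_1(t)\leq\frac{e^{-t}}t,\qquad E_1(t+t')\geq\tfrac12e^{-t'}E_1(t)\quad(0\leq t'\leq t).
\end{equation}

The first lemma is a normal approximation. Small jumps are handled by a continuous form of Lindeberg's replacement method, and large jumps as in the theory of sparse mixtures \cite{CW}.

\begin{lem}\label{approx}
Let $r\geq1$ and let $\nu$ be a measure on $(0,\infty)$ with $\int y\,\nu(dy)<\infty$ and $\nu(r,\infty)\leq1$. Let $W$ be the centred sum of the points of a Poisson process with intensity $\nu$, independent of $Z$. Set
$$v_r=\int_{(0,r]}y^2\nu(dy),\qquad f(x)=\int_{(r,\infty)}\phi(x-y)\,\nu(dy),\qquad A=\int\min(f,f^2/\phi).$$
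Then
$$h\big(Z+W,\Nor(0,1+v_r)\big)\leq C\int_{(0,r]}(y^3+y^6)e^{y^2/2}\nu(dy)+C\int_{(r,\infty)}y\,\nu(dy)+\sqrt A .$$
\end{lem}

\begin{pf}
Write $W=W_1+W_2-w$, where $W_1$ is the centred sum of the jumps in $(0,r]$, $W_2$ is the sum of the other jumps, and $w=\E[W_2]$. Let $q=\nu(r,\infty)$, so that $q\leq w$.

\paragraph{{\bf Large jumps}}
The density of $Z+W_2$ is $p=e^{-q}(\phi+f+f_2)$, where $f_2\geq0$ and $\int f_2=e^q-1-q\leq q^2$. We have
$$\|\sqrt p-\sqrt{e^qp}\|_2\leq q,\qquad\|\sqrt{\phi+f+f_2}-\sqrt{\phi+f}\|_2\leq q,\qquad(\sqrt{\phi+f}-\sqrt\phi)^2\leq\min(f,f^2/\phi).$$
Therefore $h(Z+W,Z+W_1)\leq h(Z+W_2,Z)+h(Z-w,Z)\leq\sqrt A+Cw$.

\paragraph{{\bf Small jumps}}
For $0\leq t\leq1$, let $p_t$ be the density with characteristic function
$$\omega\mapsto\exp\Big(-\frac{(1+(1-t)v_r)\,\omega^2}2+t\int_{(0,r]}(e^{i\omega y}-1-i\omega y)\,\nu(dy)\Big).$$
This path joins $\Nor(0,1+v_r)$ to the law of $Z+W_1$, and $p_t=\phi*\pi_t$ for a probability measure $\pi_t$. The Gaussian factor allows differentiation under the Fourier integral. With Taylor's formula this gives
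$$\partial_tp_t(x)=\int_{(0,r]}\Big(p_t(x-y)-p_t(x)+yp_t'(x)-\frac{y^2}2p_t''(x)\Big)\nu(dy)=-\int_{(0,r]}\int_0^y\frac{(y-z)^2}2\,p_t'''(x-z)\,dz\,\nu(dy).$$
The Cauchy--Schwarz inequality with respect to $\pi_t$ yields
$$\int\frac{p_t'''(x-z)^2}{p_t(x)}\,dx\leq\int\frac{\phi'''(x-z)^2}{\phi(x)}\,dx=e^{z^2}\,\E\Big[\big((Z+z)^3-3(Z+z)\big)^2\Big]\leq C(1+z^6)e^{z^2}.$$
By Minkowski's inequality,
$$h(p_0,p_1)\leq\int_0^1\Big\|\frac{\partial_tp_t}{2\sqrt{p_t}}\Big\|_2\,dt\leq C\int_{(0,r]}(y^3+y^6)e^{y^2/2}\nu(dy).$$
The triangle inequality completes the proof.
\hfill$\Box$
\end{pf}

For $\nu=\nu_\lambda$, completing the square gives, for all real $z$,
\begin{equation}\label{tilt}
f(\lambda+z)=a\,e^{-\lambda^2/2-\lambda z}\int_r^\infty\phi(z-y)\frac{dy}y,\qquad\phi(\lambda+z)=e^{-\lambda^2/2-\lambda z}\phi(z).
\end{equation}
When $z\geq1$, the integral is at most $2/z+\Prob(Z>z/2)\leq C/z$. If also $r=1$, it is at least $c/z$, by restriction to $[z,z+1]$.

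\begin{lem}\label{elem}
Let $\lambda\leq\sqrt L$. Then:
\begin{itemize}
\item[(i)] $L\leq2\log(1/a)\leq u^2\leq4\log(1/a)$; in particular $\lambda\leq u$ and $\lambda^2u^2\leq4\lambda^2L+2$;
\item[(ii)] $j(\lambda)\leq\eta\min(1,\lambda)$, and $j(\lambda)\geq a\sqrt\eta$ if $\lambda\leq L^{1/4}$;
\item[(iii)] $P_\lambda(X>\lambda+z)\geq c\,a\,e^{-\lambda^2/2}E_1(\lambda z)$ for all $z\geq1$.
\end{itemize}
\end{lem}

\begin{pf}
Part (i) follows from $a\leq\eta L$, from $u^2=2\log(1/a)+\log u^2$ with $0\leq\log u^2\leq u^2/2$, and from $\lambda^2\log\lambda^{-2}\leq1/e$.

For (ii), inequality (\ref{E1}) gives $j(\lambda)\leq\eta\lambda^2E_1(\lambda)\leq\eta\lambda e^{-\lambda}$. If $\lambda\leq L^{1/4}$, it gives $j(\lambda)/a\geq\exp(-\lambda^2/2-2\lambda u)$. By (i) this is at least $\exp(-CL^{3/4})\geq\sqrt\eta$.

For (iii), take $r=1$. All jumps are positive, so $X\geq Z+W_2-\eta\lambda$. The density of $Z+W_2$ is at least $f/e$. By (\ref{tilt}), the probability is therefore at least $c\,a\,e^{-\lambda^2/2}E_1(\lambda z+\eta\lambda^2)$. We conclude with (\ref{E1}), since $\eta\lambda\leq1$ and $\eta\lambda^2\leq1$.
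\hfill$\Box$
\end{pf}

We can now find the distance from one increment to a normal law, uniformly in the gap.

\begin{lem}\label{one}
For all $\lambda>0$, we have $h^2\big(P_\lambda,\Nor(0,s(\lambda))\big)\asymp g(\lambda)$.
\end{lem}

\begin{pf}
Write $Q=\Nor(0,s(\lambda))$, $h=h(P_\lambda,Q)$ and $\epsilon=\eta\min(\lambda,1/\lambda)$. Then $\epsilon^2\leq g(\lambda)$. This is clear for $\lambda>1$, and for $\lambda\leq1$ it follows from $\epsilon^2=\eta a$ and Lemma \ref{elem}(ii).

\paragraph{{\bf Upper bound}}
We apply Lemma \ref{approx} with $r=\frac32\max(1,\lambda)$. If $\lambda\leq1$, its first integral and $v_r$ are both at most $Ca\leq C\epsilon$. If $\lambda>1$, then $y^2/2\leq3\lambda y/4$ on $(0,r]$, so the first integral is at most
$$a\int_0^\infty(y^2+y^5)e^{-\lambda y/4}dy\leq C\epsilon,$$
and $|v_r-\eta|=\eta(1+\lambda r)e^{-\lambda r}\leq C\epsilon$. In both cases the second integral equals $\eta\lambda e^{-\lambda r}\leq C\epsilon$. Thus $h\leq C\epsilon+\sqrt A$, and it remains to prove $A\leq Cg(\lambda)$.

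If $\lambda>\sqrt L$, then $A\leq\nu_\lambda(r,\infty)=aE_1(3\lambda^2/2)\leq\eta e^{-3\lambda^2/2}\leq\eta^2e^{-\lambda^2/2}\leq\epsilon^2$. If $\lambda\leq\sqrt L$, we write $x=\lambda+z$ in the integral defining $A$ and use (\ref{tilt}) on three ranges.
\begin{enumerate}
\item For $z\leq1$, we have $f/\phi\leq a\int_r^\infty e^{y-y^2/2}dy\leq Cae^{-r^2/4}$. This range contributes at most $Ca^2e^{-\lambda^2/2}\leq C\epsilon^2$.
\item For $1\leq z\leq u$, we have $f^2/\phi\leq Ca^2e^{-\lambda^2/2}F(z)$ with $F(z)=z^{-2}e^{z^2/2-\lambda z}$. Let $z_0=\max(4,2\lambda)$. On $[1,z_0]$ we have $F(z)\leq e^8z^{-2}$. On $[z_0,\infty)$, the derivative of $F(z)/z$ is $F(z)(1-\lambda/z-3/z^2)\geq F(z)/4$. Hence $\int_1^uF\leq e^8+4F(u)/u$. Since $ae^{u^2/2}=u$, this range contributes at most
$$C\epsilon^2+Ca\,e^{-\lambda^2/2-\lambda u}u^{-2}\leq C\epsilon^2+Cj(\lambda)\frac{1+\lambda u}{u^2}\leq Cg(\lambda).$$
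\item For $z\geq u$, we integrate $f\leq Cae^{-\lambda^2/2-\lambda z}/z$ and obtain at most $Cj(\lambda)$.
\end{enumerate}

\paragraph{{\bf Lower bound}}
If $\lambda>1$, then by (\ref{nu}) the third moments of $P_\lambda$ and $Q$ differ by $2\eta/\lambda$, and their sixth moments are bounded. The Cauchy--Schwarz inequality gives $\eta/\lambda\leq Ch$.

It remains to show that $h^2\geq cj(\lambda)$ for $\lambda\leq\sqrt L$. Let $0\leq\kappa\leq L$ and $x=\lambda+u+\kappa/u$. Then $\kappa/u\leq u$ and $x\leq3u$. Lemma \ref{elem}(iii) and (\ref{E1}) give
$$P_\lambda(X>x)\geq c_1e^{-\kappa\lambda/u}j(\lambda).$$
If $s(\lambda)\neq1$, then $a\geq\eta$ and so $x^2\leq36L$. In all cases $(s(\lambda)-1)x^2\leq1$, and therefore
$$Q(X>x)\leq C\frac{\phi(x)}x\leq C\,\frac{a\,e^{-\lambda^2/2-\lambda u}}{u(u+\lambda)}\,e^{-\kappa-\kappa\lambda/u}\leq C_1e^{-\kappa}e^{-\kappa\lambda/u}j(\lambda).$$
The last step uses (\ref{E1}) and $1+\lambda u\leq u(u+\lambda)$. The constants $c_1$ and $C_1$ do not depend on $\kappa$. We fix $\kappa$ with $C_1e^{-\kappa}\leq c_1/4$, which is allowed when $\eta_0$ is small. Since $\lambda\leq u$,
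$$h^2\geq\Big(\sqrt{P_\lambda(X>x)}-\sqrt{Q(X>x)}\Big)^2\geq\tfrac14c_1e^{-\kappa}j(\lambda).$$
\hfill$\Box$
\end{pf}

So short increments are approximated by a normal law of variance $1$, and long increments by one of variance $1+\eta$. A Wiener process has to use the same variance for both. This conflict, which is also the principle of variance ratio tests \cite{LoM}, produces the term $V$.

\begin{thm}\label{main}
There are universal constants $\eta_0>0$ and $C$ such that, for every $\theta$ with $\eta\leq\eta_0$ and every deterministic scheme,
$$\max\Big(1-C\sqrt I,\ \tfrac12e^{-CI}\Big)\leq R(\theta)\leq\frac CI .$$
Along any sequence of such parameters and schemes, $R\to0$ if and only if $I\to\infty$, and $R\to1$ if $I\to0$.
\end{thm}

\begin{pf}
Write $s_-=1$ and $s_+=1+\eta$.

\paragraph{{\bf Lower bound}}
Lemma \ref{one} and the triangle inequality give
\begin{equation}\label{close}
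\sum_{k=1}^Nh^2\big(P_{\lambda_k},\Nor(0,s_\pm)\big)\leq C(S+J+\eta^2N_\mp).
\end{equation}
Each term on the left is at most $C\eta\leq1$. We choose the sign for which the right-hand side is $CI$ and apply (\ref{hell}).

\paragraph{{\bf Construction of a test}}
Let $\delta\leq1/100$ be a positive universal constant, to be chosen before the last reduction of $\eta_0$. Put $t=\delta\sqrt I$, $\Lambda=\sum_k\lambda_k^2$ and
$$U_0=\Lambda^{-1/2}\sum_{k=1}^N\lambda_kX_k,\qquad U_\pm=N_\pm^{-1/2}\sum_{k\in\mathcal K_\pm}\big(\cos X_k-e^{-s_\pm/2}\big),$$
with $U_\pm=0$ if $N_\pm=0$. Let $p$ and $q^*$ be the densities of $\bigotimes_kP_{\lambda_k}$ and of $Q^*=\bigotimes_k\Nor(0,s(\lambda_k))$. If $V>I/2$, we reject the Wiener model when $\max(|U_0|,|U_+|,|U_-|)\leq t$. If $V\leq I/2$, we reject when this holds and also $p\geq q^*$. In the latter case Lemma \ref{one} and (\ref{hell}) give
\begin{equation}\label{lr}
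\Prob_\theta(p<q^*)+Q^*(p\geq q^*)\leq e^{-c_2I}.
\end{equation}

\paragraph{{\bf Error under $\theta$}}
The three statistics have variance at most $2$, and $U_0$ is centred. Let $\beta(\lambda)=\E[\cos X]-e^{-s(\lambda)/2}$ for $X\sim P_\lambda$. If $\lambda\leq1$, then $|\beta(\lambda)|\leq\E|W|\leq2\eta\lambda$. If $\lambda>1$, then
$$\E[e^{iX}]=e^{-s_+/2+\zeta},\qquad\zeta=\int\Big(e^{iy}-1-iy+\frac{y^2}2\Big)\nu_\lambda(dy).$$
By (\ref{nu}), $|\mathrm{Re}\,\zeta|\leq\eta/(4\lambda^2)$ and $|\mathrm{Im}\,\zeta|\leq\eta/(3\lambda)$. Taking real parts gives $|\beta(\lambda)|\leq C\eta/\lambda^2$.

For $\lambda\leq L^{1/4}$ we deduce $\beta(\lambda)^2\leq C\eta a\leq C\sqrt\eta\,j(\lambda)$. For $\lambda>L^{1/4}$ we deduce $\beta(\lambda)^2\leq CL^{-1/2}\eta^2\lambda^{-2}$. Thus
$$(\E_\theta[U_\pm])^2\leq\sum_k\beta(\lambda_k)^2\leq CL^{-1/2}I\leq t^2/4$$
when $\eta_0$ is small. By Chebyshev's inequality and (\ref{lr}), the test fails to reject with probability at most $C/t^2+e^{-c_2I}$.

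\paragraph{{\bf Error under a Wiener process}}
Let $Q=\bigotimes_k\Nor(m\lambda_k,s)$, so that $\E_Q[\cos X_k]=e^{-s/2}\cos(m\lambda_k)$. Let $\circ$ be a sign with $N_\circ\geq N/2$. Lemma \ref{elem}(ii) gives $I\leq2\eta N$, so $t\leq2\sqrt{\eta N_\circ}$. In each of the following three cases, one statistic has variance at most $2$ and mean at least $2t$ in absolute value. The test then rejects with probability at most $2/t^2$.
\begin{enumerate}
\item If $s\geq2$, then $\E_Q[U_\circ]\leq\sqrt{N_\circ}\,(e^{-1}-e^{-s_+/2})\leq-\sqrt{N_\circ}/5\leq-2t$.
\item If $s<2$ and $|m|\sqrt\Lambda\geq2t$, we use $U_0\sim\Nor(m\sqrt\Lambda,s)$.
\item If $s<2$, $|m|\sqrt\Lambda<2t$ and $\sqrt{N_\pm}\,|s-s_\pm|\geq24t$ for some sign, then for that sign
$$|\E_Q[U_\pm]|\geq\sqrt{N_\pm}\,|e^{-s/2}-e^{-s_\pm/2}|-N_\pm^{-1/2}\sum_{k\in\mathcal K_\pm}|m|\lambda_k\geq\tfrac16\sqrt{N_\pm}\,|s-s_\pm|-|m|\sqrt\Lambda\geq2t.$$
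\end{enumerate}
In the remaining case, $|m|\sqrt\Lambda<2t$ and $\sqrt{N_\pm}\,|s-s_\pm|<24t$ for both signs. Since $s_+-s_-=\eta$, we get $\sqrt V\leq48t$. Hence $V\leq I/2$, and rejection requires $p\geq q^*$. Using the sign $\circ$, we also get $|s-1|\leq48\sqrt\eta+\eta\leq1/4$. For $\rho<2$, the likelihood ratio of $\Nor(y,\rho)$ to $\Nor(0,1)$ has second moment $(\rho(2-\rho))^{-1/2}\exp(y^2/(2-\rho))$ under $\Nor(0,1)$. It follows that
$$\int\Big(\frac{dQ}{dQ^*}\Big)^2dQ^*\leq\exp\Big(Cm^2\Lambda+C\sum_k(s-s(\lambda_k))^2\Big)\leq e^{C_2\delta^2I}.$$
We choose $\delta$ with $C_2\delta^2\leq c_2/2$. The Cauchy--Schwarz inequality and (\ref{lr}) then give $Q(p\geq q^*)\leq e^{-c_2I/4}$. Both errors are thus at most $C/I$.
\hfill$\Box$
\end{pf}

\subsection{Statistical inference}

Assumptions $(\mathrm H_2)$ and $(\mathrm H_3)$ of the central limit theorem in \cite{BPS} imply the following condition on a sequence of schemes:
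\begin{itemize}
\item[$(\mathrm H)$] there is $d<\infty$ such that $\max_k\Delta t_k\leq d$ and $N^{-1}\sum_k(\Delta t_k)^{-2}\leq d$.
\end{itemize}
The estimators of $v$ and $\tau^2$ in \cite{BPS} are $\widehat v=\sqrt{(\widehat m_1\widehat m_3)_+/2}$ and $\widehat\tau^2=\widehat m_2-\widehat v$, where
$$\widehat m_1=\frac1N\sum_k\frac{\Delta D_k}{\Delta t_k},\qquad\widehat m_q=\frac1N\sum_k\frac{(\Delta D_k-\widehat m_1\Delta t_k)^q}{\Delta t_k}\quad(q=2,3).$$
We have inserted a positive part so that they are always defined. Fix a compact interval $\mathcal C\subset(0,\infty)$ with non-empty interior, and let $\Theta_0=\{\theta:b\in\mathcal C,\ \tau^2\in\mathcal C,\ \xi\geq1\}$. In this subsection constants may depend on $d$ and $\mathcal C$.

\begin{thm}\label{est}
Under Assumption $(\mathrm H)$, the following statements hold.
\begin{itemize}
\item[(i)] $I\asymp N\eta^4$ for all $\theta\in\Theta_0$ with $\eta$ small enough.
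\item[(ii)] Let $\gamma$ be either $v$ or $\tau^2$. For $N$ large, every estimator $\widetilde\gamma$ satisfies $\sup_{\theta\in\Theta_0}\Prob_\theta(|\widetilde\gamma-\gamma|\geq cN^{-1/4})\geq1/4$.
\item[(iii)] The errors $\widehat v-v$ and $\widehat\tau^2-\tau^2$ are $O_P(N^{-1/4})$ uniformly on $\Theta_0$.
\end{itemize}
\end{thm}

\begin{pf}
(i) On $\Theta_0$ we have $\lambda_k^2\asymp\Delta t_k/\eta^2$. By $(\mathrm H)$ and Lemma \ref{elem}(ii),
\begin{equation}\label{low}
S+\eta^2N_-\leq\eta^2\sum_k\lambda_k^{-2}\leq CN\eta^4,\qquad J\leq\eta L^2\sum_k\lambda_k^{-4}\leq CN\eta^5L^2\leq CN\eta^4.
\end{equation}
At least half of the gaps lie in $[(2d)^{-1/2},d]$. For small $\eta$ they contribute at least $cN\eta^4$ to $S$.

(ii) Fix $b$ and $\sigma^2$ in the interior of $\mathcal C$, and let $x>0$. For $i=1,2$, define $\theta_i$ by this value of $b$, by $v_i=ixN^{-1/4}$ and by $\tau_i^2=\sigma^2-v_i$. Both points lie in $\Theta_0$ for large $N$. By (\ref{close}) with $s_+$ and by (\ref{low}), both laws of the data are within total variation distance $Cx^2$ of the law under $bt+\sigma B_t$. For small $x$ they are within $1/2$ of each other, while the two values of $\gamma$ differ by $xN^{-1/4}$. So the probabilities of an error of at least $xN^{-1/4}/2$ under $\theta_1$ and $\theta_2$ add up to at least $1/2$.

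(iii) Let $\overline D_k=\Delta D_k-b\Delta t_k$. On $\Theta_0$ its cumulants up to order six are at most $C\Delta t_k$, so $\E[\overline D_k^{2q}]\leq C\Delta t_k$ for $q=1,2,3$. The averages $N^{-1}\sum_k\overline D_k^q/\Delta t_k$ therefore have variance at most $C/N$. Their means are $0$, $v+\tau^2$ and $2v^2/b$. In particular $\widehat m_1-b=O_P(N^{-1/2})$. For $q=2,3$, the difference between $\widehat m_q$ and the corresponding average is
$$\sum_{l=1}^q\binom ql(b-\widehat m_1)^l\,\frac1N\sum_k(\Delta t_k)^{l-1}\overline D_k^{q-l}=O_P(N^{-1/2}).$$
Hence $\widehat m_2=v+\tau^2+O_P(N^{-1/2})$ and $\widehat m_1\widehat m_3/2=v^2+O_P(N^{-1/2})$, uniformly on $\Theta_0$. We conclude with $|\sqrt{y_+}-v|\leq|y-v^2|^{1/2}$.
\hfill$\Box$
\end{pf}

The rate $N^{-1/2}$ of \cite{BPS} therefore cannot be made uniform on $\Theta_0$, and under $(\mathrm H)$ no estimator has a better uniform rate than the moment estimators. A gain in rate requires a scheme that violates $(\mathrm H)$.

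\section{Particular cases}\label{part}

In this section $b$, $\tau$ and $T$ are fixed, constants may depend on them, and $\eta\to0$ as $N\to\infty$. We call $\eta_N^*$ a threshold if $R\to1$ whenever $\eta/\eta_N^*\to0$, and $R\to0$ whenever $\eta/\eta_N^*\to\infty$. The five schemes of \cite{BPS} inspect the items $i=1,\dots,n$ as follows:
\begin{itemize}
\item Cases 1 and 2 -- all items at the same fixed times in $[0,T]$, equally spaced or not;
\item Case 3 -- item $i$ at $i$ equally spaced times in $[0,T]$;
\item Case 4 -- item $i$ at $i$ equally spaced times in $[0,iT]$;
\item Case 5 -- item $i$ at $2^{i-1}$ equally spaced times in $[0,T]$.
\end{itemize}
Cases 3 and 5 are not covered by the central limit theorem of \cite{BPS}.

We need a test based on the largest increment, in the spirit of Lee and Mykland \cite{LM}. Given $M$ increments with a common gap, let $\psi_M$ reject when the largest exceeds their empirical mean by more than $\sqrt{2\log M}$ empirical standard deviations. This test uses no parameter. Put $x_M=\sqrt{2\log M}+1$.

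\begin{lem}\label{max}
As $M\to\infty$, $\sup_{\mu,\sigma}\E_{\mu,\sigma}[\psi_M]\to0$. Along any sequence of parameters and gaps with $\eta\log M\to0$,
$$\E_\theta[1-\psi_M]\leq\exp\big(-MP_\lambda(X>x_M)\big)+o(1).$$
\end{lem}

\begin{pf}
The test is invariant under increasing affine maps. Under the null hypothesis we may therefore take the data to be standard normal. The critical value for the maximum then exceeds $\sqrt{2\log M}-M^{-1/3}$ with probability tending to one, and $M\,\Prob(Z>\sqrt{2\log M}-M^{-1/3})\to0$.

Under $\theta$ we use the data $X_k=Z_k+W_k$. Since $\E[W_k^2]=\eta$ and $\E[(M^{-1}\sum_kZ_kW_k)^2]=\eta/M$, their empirical variance is $1+O_P(M^{-1/2}+\eta)$. Their empirical mean is $O_P(M^{-1/2})$. So the critical value is below $x_M$ with probability tending to one, and the bound follows by independence.
\hfill$\Box$
\end{pf}

\begin{thm}\label{cases}
In Cases 1, 2 and 4, $N^{-1/4}$ is a threshold. In Case 3, $N^{-3/8}$ is a threshold. In Case 5, let $M=2^{n-1}$ and
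$$\eta=x\,\frac b\tau\sqrt{\frac T{M\log M}}$$
with $x>0$ fixed. If $x<1+\sqrt2$, then $R\to1$. If $x>1+\sqrt2$, then $R\to0$, and both errors of $\psi_M$ applied to the last item tend to zero.
\end{thm}

\begin{pf}
Cases 1, 2 and 4 satisfy $(\mathrm H)$, so Theorems \ref{main} and \ref{est}(i) apply.

\paragraph{{\bf Case 3}}
Item $i$ has $i$ increments with $\lambda^2=b^2T/(i\tau^2\eta^2)$. Hence
$$S\asymp\eta^4\min(n,\eta^{-2})^3=\min(n^3\eta^4,\eta^{-2}),$$
which tends to infinity if $n^3\eta^4\to\infty$. If $n^3\eta^4\to0$, then $S\to0$, and eventually $\lambda_k^2\geq c\eta^{-2/3}>L$ for all $k$, so that $J=V=0$. Finally $n^{-3/4}\asymp N^{-3/8}$.

\paragraph{{\bf Case 5}}
Here $N<2M$, $L\sim\frac12\log M$, and the smallest $\lambda_k$ is $\lambda_*=\sqrt{\log M}/x$. Eventually $V=0$, and $S\leq2M\eta^2\to0$. For $\lambda_*\leq\lambda\leq\sqrt L$ we have, uniformly, $a=M^{-1/2+o(1)}$ and $u^2\geq(1-o(1))\log M$. Therefore
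$$J\leq M^{1-(1+1/x)^2/2+o(1)},$$
which tends to zero if $x<1+\sqrt2$. If $x>1+\sqrt2$, then $\lambda_*\leq\sqrt L$ eventually. Lemma \ref{elem}(iii) with $z=x_M-\lambda_*$ gives
$$MP_{\lambda_*}(X>x_M)\geq M^{((\sqrt2-1/x)^2-1)/2+o(1)}\to\infty,$$
and Lemma \ref{max} applies.
\hfill$\Box$
\end{pf}

The constant $1+\sqrt2$ agrees with the boundary in \cite[Corollary 1]{CW} for exponentially distributed signals, as the sparsity exponent decreases to $1/2$.

\begin{rmk}
The term $V$ can change the rate. Take $N/2$ gaps equal to $1$ and $N/2$ gaps equal to $\delta_N=o(N^{-2})$, that is, repeat each inspection almost at once. The long increments alone have threshold $N^{-1/4}$. For the short ones, Lemma \ref{elem}(ii) gives $g(\lambda)\leq2\eta\lambda=2b\sqrt{\delta_N}/\tau$. Alone they therefore give $I\to0$ and $R\to1$, however slowly $\eta$ tends to zero. For the whole sample $S+J\leq CN\eta^4+o(1)$ and $V\leq N\eta^2/2$, with equality in the latter for large $N$ when $N\eta^2\geq1$. The threshold of the whole sample is thus $N^{-1/2}$.
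\end{rmk}

\section{Optimal sampling schemes}\label{opt}

We now let the experimenter choose the gaps. In a sequential scheme, $\Delta t_k$ is a measurable function of the earlier increments. The $k$-th increment starts at the latest inspection of some item, or at time zero on a new item. Given the past, it thus has the law of an increment of length $\Delta t_k$. Let $R_N^*(\theta)$ be the infimum of the error over all tests and all sequential schemes with $N$ increments. We set
$$c_*=\frac12\max_{t>0}t^2E_1(t)\approx0.114,$$
and denote by $t_*\approx1.29$ the point of maximum.

\begin{thm}\label{best}
Along any sequence of parameters with $\eta\to0$ and $N\eta/L\to x\in[0,\infty]$, we have
$$R_N^*(\theta)\longrightarrow e^{-c_*x}.$$
For $0<x<\infty$, the limit is attained by the test $\psi_N$ with all gaps equal to $t_*^2/(2L\xi^2\tau^2)$.
\end{thm}

\begin{pf}
Since $R_N^*$ is non-increasing in $N$, we may assume $0<x<\infty$. Then $\log N\sim L$.

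\paragraph{{\bf Lower bound}}
Fix $0<\delta<1$ and put $\rho=(1-\delta)\sqrt{2L}$, which eventually exceeds $1$. For every $\lambda>0$,
$$\nu_\lambda(\rho,\infty)=\eta\lambda^2E_1(\lambda\rho)\leq\bar q,\qquad\mbox{where }\bar q=\frac{c_*\eta}{(1-\delta)^2L}.$$
Let $P'_\lambda$ be the law of $X$ given that no jump exceeds $\rho$. Then $P_\lambda\geq e^{-\bar q}P'_\lambda$. Up to a shift of size $\int_\rho^\infty y\,\nu_\lambda(dy)\leq\eta$, the law $P'_\lambda$ is that of Lemma \ref{approx} for the restriction of $\nu_\lambda$ to $(0,\rho]$. We apply that lemma with $r=1$. Since $\int y^2\nu_\lambda(dy)=\eta$, its two integrals and $v_r$ are at most $C\eta$.

To bound $A$, note that $\min(z,z^2)\leq z^{1+\delta}$ for $z\geq0$, and that $\phi(\cdot-y)/\phi$ has norm $e^{\delta y^2/2}$ in the Lebesgue space of exponent $1+\delta$ and weight $\phi$. Minkowski's inequality and $\nu_\lambda(1,\rho]\leq\eta$ give
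$$A\leq\int(f/\phi)^{1+\delta}\phi\leq\big(\eta\,e^{\delta\rho^2/2}\big)^{1+\delta}=\eta^{1+\delta-\delta(1-\delta)(1-\delta^2)}\leq\eta^{1+\delta^2}.$$
Hence $h^2(P'_\lambda,\Nor(0,1))\leq C\eta^{1+\delta^2}$ for all $\lambda>0$.

In a sequential scheme, $(X_1,\dots,X_N)$ determines the data, and $\lambda_k$ is a function of $X_1,\dots,X_{k-1}$. Let $P$ and $P'$ be the joint laws built from the kernels $P_{\lambda_k}$ and $P'_{\lambda_k}$. Then $P$ is the law under $\theta$, and $P\geq e^{-N\bar q}P'$. Under the Wiener process $bt+\tau B_t$, the joint law is $Q=\Nor(0,1)^{\otimes N}$. Integrating out $X_N,\dots,X_1$ in turn shows that the affinity of $P'$ and $Q$ is at least $(1-C\eta^{1+\delta^2})^N$, which tends to one. Thus, uniformly over schemes and tests,
$$\E_Q[\psi]+\E_P[1-\psi]\geq e^{-N\bar q}\big(\E_Q[\psi]+\E_{P'}[1-\psi]\big)\geq e^{-c_*x/(1-\delta)^2}-o(1).$$
We then let $\delta\to0$.

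\paragraph{{\bf Upper bound}}
The stated gaps give $\lambda=t_*/\sqrt{2L}$. Let $y_N=x_N+L^{1/4}+1$, so that $\lambda y_N\to t_*$. If some jump exceeds $y_N$ and $Z\geq-L^{1/4}$, then $X>x_N$, because the centring constant $\eta\lambda$ is at most $1$. Hence
$$P_\lambda(X>x_N)\geq\Prob(Z\geq-L^{1/4})\big(1-e^{-\eta\lambda^2E_1(\lambda y_N)}\big)=(1+o(1))\,c_*\eta/L .$$
Lemma \ref{max} completes the proof.
\hfill$\Box$
\end{pf}

The optimal gap depends on $\xi\tau$. The last result gives the cost of fixing the scheme when this product is known only up to a factor $e^K$. For $K\geq1$, let $N(\eta,K)$ be the least size of a deterministic scheme for which $R(\theta)\leq1/4$ at every $\theta$ with the given $\eta$ and with $1\leq\xi\tau\leq e^K$. As in the definition of $R$, the test may still depend on $\theta$.

\begin{thm}
For $\eta\leq\eta_0$ and $K\geq1$, we have $N(\eta,K)\asymp\min(KL/\eta,\ \eta^{-2})$, with universal constants.
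\end{thm}

\begin{pf}
By Theorem \ref{main}, such a scheme has $I\geq c$ at each of these $\theta$. Lemma \ref{elem}(i) and $\int_0^\infty tE_1(t)\,dt=1/2$ give
$$\int_0^\infty g(\lambda)\frac{d\lambda}\lambda\leq\eta\int_0^\infty\lambda E_1(\lambda\sqrt L)\,d\lambda+\frac{\eta^2}2\leq\frac\eta L .$$
Averaging $I$ over $\log(\xi\tau)\in[0,K]$ yields $c\leq N(\eta/(KL)+\eta^2)$, which is the lower bound.

For the upper bound we exhibit two schemes. The first uses each gap $e^{-2l}/L$, $l=0,\dots,\lfloor K\rfloor$, exactly $\lceil C_3L/\eta\rceil$ times. For each $\theta$, one of these gaps has $1\leq\lambda\sqrt L\leq e$. Then $\lambda u\leq C$ by Lemma \ref{elem}(i), so $j(\lambda)\geq c\eta/L$ and $J\geq cC_3$. The second uses each of the gaps $2$ and $e^{-2K}$ exactly $\lceil C_3\eta^{-2}\rceil$ times, so that $V\geq C_3$. For $C_3$ large, Theorem \ref{main} gives $R(\theta)\leq1/4$ for both schemes.
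\hfill$\Box$
\end{pf}

\section{Concluding remarks}

Near the Wiener model, the method of \cite{BPS} is limited by its sampling assumptions. Under them the detection threshold is $N^{-1/4}$, and the moment estimators of the two variances already have the best uniform rate on $\Theta_0$. Repeating each inspection almost at once lowers the threshold to $N^{-1/2}$. Gaps tuned to the size of the jumps lower it to $N^{-1}\log N$, and no scheme does better.

Two questions are left open. The first is whether a test that uses no parameter can match Theorem \ref{main} on every irregular scheme. The second is how much of the gain from short gaps survives when each reading also carries an independent measurement error.

\begin{thebibliography}{11}

\bibitem{BPS} L. Bordes, C. Paroissin, A. Salami, Parametric inference in a perturbed gamma degradation process, arXiv:1005.1214 (2010).

\bibitem{CDM} A. Carpentier, C. Duval, E. Mariucci, Total variation distance for discretely observed L\'evy processes: a Gaussian approximation of the small jumps, Ann. Inst. Henri Poincar\'e Probab. Stat. 57 (2021) 901--939; arXiv:1810.02998.

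\bibitem{Reiss} M. Rei{\ss}, Testing the characteristics of a L\'evy process, Stochastic Process. Appl. 123 (2013) 2808--2828.

\bibitem{Ing} Yu. I. Ingster, Some problems of hypothesis testing leading to infinitely divisible distributions, Math. Methods Statist. 6 (1997) 47--69.

\bibitem{DJ} D. Donoho, J. Jin, Higher criticism for detecting sparse heterogeneous mixtures, Ann. Statist. 32 (2004) 962--994.

\bibitem{CW} T. T. Cai, Y. Wu, Optimal detection for sparse mixtures, arXiv:1211.2265 (2012).

\bibitem{Rot} A. Rotnitzky, D. R. Cox, M. Bottai, J. Robins, Likelihood-based inference with singular information matrix, Bernoulli 6 (2000) 243--284.

\bibitem{RS} C. Ritter, L. Simar, Pitfalls of normal-gamma stochastic frontier models, J. Productivity Anal. 8 (1997) 167--182.

\bibitem{Tsy} A. B. Tsybakov, Introduction to Nonparametric Estimation, Springer, New York, 2009.

\bibitem{LoM} A. W. Lo, A. C. MacKinlay, Stock market prices do not follow random walks: evidence from a simple specification test, Rev. Financ. Stud. 1 (1988) 41--66.

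\bibitem{LM} S. S. Lee, P. A. Mykland, Jumps in financial markets: a new nonparametric test and jump dynamics, Rev. Financ. Stud. 21 (2008) 2535--2563.

\end{thebibliography}

\end{document}
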